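# A Short Proof of the Treewidth Theorem for Exact Bayesian Network Structure Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact Bayesian network structure learning asks for an acyclic digraph that maximizes a sum of local scores. Ordyniak and Szeider proved that such a digraph can be found in time $O(\delta^{2(w+1)}n)$ if the super-structure has $n$ nodes and constant treewidth $w$, and every node has at most $\delta$ potential parent sets. Their proof maintains reachability relations of partial solutions along a nice tree decomposition.

*Results:* We derive the theorem, with the bound $O(\delta^{w+1}n)$, from a single rule that removes a leaf from an arbitrary tree decomposition. The rule is correct because two sequences that agree on their common entries can be merged. The proof needs no normal form, no case distinction, and no reasoning about directed paths.

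## 1. Introduction

In Bayesian Network Structure Learning (BNSL) one selects a parent set for each variable so that the resulting network is acyclic and fits the data as well as possible. Finding an optimal selection (Exact BNSL) is NP-hard (Chickering, 1996). One way to obtain tractable cases is to restrict the *super-structure*, the undirected graph that joins each variable to its potential parents (Perrier, Imoto, & Miyano, 2008). The main theorem of Ordyniak and Szeider (2013, Theorem 1) states that bounded treewidth is such a restriction. The purpose of this paper is to give a simpler proof of that theorem.

### 1.1 Results

Let $n$ be the number of nodes and $\delta_f$ the largest number of potential parent sets of a node. We prove the following.

(1) For every fixed $w$, an optimal network can be found in time $O(\delta_f^{w+1}n)$ if the super-structure has treewidth at most $w$.

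(2) Consequently, Exact BNSL takes polynomial time for bounded treewidth, and linear time if the maximum degree is bounded too.

Result (1) places no bound on the degree or on the size of parent sets. It implies the original theorem, whose exponent is $2(w+1)$. Ordyniak and Szeider (2013, Section 5) outline a refinement that also reaches the exponent $w+1$. Here no refinement is needed.

The original proof attaches to each bag a set of records containing parent sets and a reachability relation. It must show that these records describe exactly the best partial networks below the bag. This takes separate arguments for introduce, forget, and join nodes, each in two directions.

We write a network as a sequence of nodes with their parent sets, so that a bag sees just a subsequence. We then remove the bags one at a time, each removal producing a smaller problem of the same kind. Hence there are no partial networks to represent and no invariant relating them to table entries. One short lemma, consisting of a merge and an inequality, replaces the three arguments.

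### 1.2 Related Work

The closest earlier method, apart from the original proof, is the cluster-tree algorithm of Friedman, Nachman, and Pe'er (1999, Sections 5.4 and 5.5). For each linear order of a separator, it computes a best partial network whose directed paths respect that order. It requires every node to lie in one cluster with *all* its potential parents. This suffices for bounded treewidth together with bounded degree, but it does not give (1). For instance, suppose that the only non-zero score is for one node taking all others as parents. The super-structure is then a star and $\delta_f=2$, yet some cluster must contain all $n$ nodes. Linear orders of bags are also used by Bonamy et al. (2018) for directed feedback sets. Ganian and Korchemna (2021) treat other parameters and score representations for BNSL. We know of no proof of the full theorem other than the original one.

Our ingredients have clear precedents. We take linear orders from Friedman et al., and from Ordyniak and Szeider the idea of storing a whole parent set even when it extends beyond the bag. Absorbing a leaf into its neighbor is the basic step of nonserial dynamic programming and bucket elimination (Bertelè & Brioschi, 1972; Dechter, 1999). The merge is the classical amalgamation of linear orders, and amalgamation has been used for constraint satisfaction on bounded treewidth by Dabrowski, Jonsson, Ordyniak, and Osipov (2021), among others. Our contribution is the short proof obtained by combining them.

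### 1.3 Organization

Sections 2 and 3 fix the notation. Section 4 contains the complete proof of (1) and (2). Section 5, which that proof does not use, discusses the dependence on $w$. Section 6 concludes.

## 2. Preliminaries

### 2.1 Basic Graph Theory

A *dag* is a digraph without directed cycles. Equivalently, its nodes have a *topological order*, in which every arc points forward. The set of parents of a node $v$ in a digraph $D$ is $\mathrm{P}_D(v)$. The subgraph of $G$ induced by $X$ is $G[X]$.

### 2.2 Tree Decompositions

A *tree decomposition* $(T,\chi)$ of a graph $G$ assigns a *bag* $\chi(t)\subseteq V(G)$ to each node $t$ of a tree $T$ so that:

1. each node and each edge of $G$ lies within some bag;
2. the bags containing any given node of $G$ form a connected part of $T$.

Its *width* is $\max_t|\chi(t)|-1$. The *treewidth* of $G$ is the least width of a tree decomposition of $G$.

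The only external result used in Section 4 supplies the decomposition, as it does in the original proof.

**Proposition 1** (Bodlaender, 1996). *Let $w$ be fixed. Given an $n$-node graph of treewidth at most $w$, one can compute in time $O(n)$ a tree decomposition of width at most $w$ with $O(n)$ bags.*

## 3. Bayesian Network Structure Learning

We use the model of Ordyniak and Szeider (2013). A *local score function* on a set $N$ of nodes gives a real number $f(v,P)\ge 0$ for each $v\in N$ and $P\subseteq N\setminus\{v\}$. The input lists the non-zero values. The *score* of a dag $D$ on $N$ is

$$f(D)=\sum_{v\in N}f(v,\mathrm{P}_D(v)).$$

> EXACT BAYESIAN NETWORK STRUCTURE LEARNING
>
> Input: A set $N$, a local score function $f$ on $N$, and a number $s>0$.
>
> Question: Does some dag on $N$ have score at least $s$?

The *potential parent sets* of $v$ are the members of

$$\mathcal P_f(v)=\{P: f(v,P)>0\}\cup\{\emptyset\},$$

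and $\delta_f=\max_v|\mathcal P_f(v)|$. The *super-structure* $S_f$ is the undirected graph on $N$ that has an edge $\{u,v\}$ whenever $u$ belongs to a potential parent set of $v$. Running times refer to a random access machine that adds and compares scores at unit cost.

## 4. A Leaf Removal Algorithm for Exact Bayesian Network Structure Learning

Throughout this section $w$ is fixed, and constants in $O(\cdot)$ may depend on it.

**Theorem 1.** *Let $f$ be a local score function on $N$ such that $S_f$ has treewidth at most $w$. A dag on $N$ of maximum score can be found in time $O(\delta_f^{w+1}\cdot|N|)$.*

We first note how (2) follows.

**Corollary 1.** *Exact BNSL is solvable in polynomial time on super-structures of bounded treewidth, and in linear time on super-structures of bounded treewidth and bounded maximum degree.*

*Proof.* The number $\delta_f$ is at most one more than the number of scores listed in the input. If $S_f$ has maximum degree $d$, then $\delta_f\le 2^d$. $\square$

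A *plan* for a set $X\subseteq N$ is a sequence

$$(v_1,P_1)\,(v_2,P_2)\cdots(v_k,P_k)$$

in which $v_1,\dots,v_k$ lists $X$ without repetition, each $P_i$ belongs to $\mathcal P_f(v_i)$, and no $P_i$ contains a node $v_j$ with $j>i$. The sets $P_i$ may contain nodes outside $X$. If $A$ is a plan for $X$ and $Y\subseteq X$, the *restriction* $A[Y]$ is the subsequence of pairs $(v,P)$ with $v\in Y$. It is a plan for $Y$.

A plan for $N$ describes a dag in topological order, and some dag of maximum score is described in this way. Indeed, in an optimal dag we may replace each parent set of score zero by $\emptyset$. This only deletes arcs and, as $f\ge0$, loses no score.

We solve a slightly more general problem. An *instance on* $X\subseteq N$ consists of a tree decomposition $(T,\chi)$ of $S_f[X]$ and, for each $t\in V(T)$, a table $g_t$ assigning a real number to every plan for $\chi(t)$. A plan $A$ for $X$ is *optimal* if it maximizes

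$$g(A)=\sum_{t\in V(T)}g_t(A[\chi(t)]).$$

**Leaf removal.** Let $t$ be a leaf of $T$ with neighbor $t'$, and let $Y=\chi(t)\cap\chi(t')$.

1. For each plan $C$ for $Y$, let $\mathrm{best}_t(C)$ maximize $g_t$ among the plans for $\chi(t)$ whose restriction to $Y$ is $C$. Such plans exist: put the missing nodes in front of $C$, with empty parent sets.
2. For each plan $B$ for $\chi(t')$, add $g_t(\mathrm{best}_t(B[Y]))$ to $g_{t'}(B)$. Then delete $t$.

By connectedness, the nodes of $\chi(t)\setminus Y$ occur in no other bag. Since also $Y\subseteq\chi(t')$, what remains is an instance on $X'=X\setminus(\chi(t)\setminus Y)$. We write $g'$ for its objective function.

**Lemma 1** (leaf removal). *Let $A'$ be an optimal plan for the reduced instance. Then the original instance has an optimal plan $A$ with $A[X']=A'$ and $A[\chi(t)]=\mathrm{best}_t(A'[Y])$.*

*Proof.* Let $B=\mathrm{best}_t(A'[Y])$. The plans $A'$ and $B$ list no common node outside $Y$, and both contain the subsequence $A'[Y]$. This subsequence has $|Y|+1$ gaps, counting its two ends. Fill each gap with the pairs that $A'$ has there, followed by the pairs that $B$ has there. The resulting sequence $A$ lists $X$ and has both $A'$ and $B$ as subsequences.

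Suppose that $(v,P)$ occurs in $A$ and $u\in P\cap X$. Then $u$ and $v$ are adjacent in $S_f[X]$, so they share a bag. Hence both are listed in $A'$ or both are listed in $B$, and so $u$ precedes $v$. Thus $A$ is a plan.

Finally, every plan $Z$ for $X$ satisfies

$$g(Z)\;=\;g'(Z[X'])+g_t(Z[\chi(t)])-g_t(\mathrm{best}_t(Z[Y]))\;\le\; g'(Z[X'])\;\le\; g'(A'),$$

and both inequalities are equalities for $Z=A$. $\square$

**Example 1.** *Let $X'=\{a,b,c\}$ and $\chi(t)=\{b,c,d\}$. The plans*

$$(b,\emptyset)\,(a,\{b\})\,(c,\{a,d\})\qquad\text{and}\qquad(b,\emptyset)\,(d,\{b\})\,(c,\{a,d\})$$

*merge to $(b,\emptyset)\,(a,\{b\})\,(d,\{b\})\,(c,\{a,d\})$. Neither side lists both parents of $c$, but each side checks the parent that it does list.*

*Proof of Theorem 1.* Let $n=|N|$. Take a tree decomposition of $S_f$ from Proposition 1 and attach a new tree node $r$ with an empty bag. Assign each $v\in N$ to one tree node whose bag contains it. Let $g_t(B)$ be the sum of $f(v,P)$ over the pairs $(v,P)$ of $B$ with $v$ assigned to $t$. For a plan $A$ for $N$, the value $g(A)$ is then the score of its dag, so we seek the parent sets of an optimal plan.

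Remove leaves other than $r$ until only $r$ remains. At that point the empty plan is optimal. Applying Lemma 1 to the removals in reverse order extends it to an optimal plan $A$ for $N$. The merges need not be carried out. By the lemma, the restrictions $B_t=A[\chi(t)]$ are obtained from the empty plan $B_r$ by the look-ups

$$B_t=\mathrm{best}_t\bigl(B_{t'}[\chi(t)\cap\chi(t')]\bigr),$$

where $t'$ is the neighbor of $t$ at its removal. These restrictions contain the parent sets of all nodes.

There are $O(n)$ bags, each with at most $(w+1)!\,\delta_f^{w+1}$ plans. Setting up a table takes one pass over it. A removal takes one pass over $g_t$ and one over $g_{t'}$. The total time is therefore $O(\delta_f^{w+1}n)$, provided that each entry is handled in constant time.

To ensure this, number the potential parent sets of each node. Store each table as an array indexed by an order of its nodes and the numbers of their parent sets, skipping entries that are not plans. To recognize plans, precompute $P\cap\chi(t)$ for all $t$, $v\in\chi(t)$, and $P\in\mathcal P_f(v)$: for each pair $(v,P)$, mark $P$ in an array indexed by $N$, scan the bags containing $v$, and unmark $P$. Here $|P|$ is at most the degree of $v$, the graph $S_f$ has $O(n)$ edges, and the bags have total size $O(n)$. So this takes time $O(\delta_f n)$, as does reading the input and building $S_f$. $\square$

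## 5. Refined Complexity Analysis

If $w$ is not fixed, each table entry costs $w^{O(1)}$ operations. Given a tree decomposition $(T,\chi)$ of width $w\ge2$, the algorithm thus runs in time

$$(w+1)!\cdot\delta_f^{w+1}\cdot w^{O(1)}\cdot|V(T)|.$$

The $(w+1)!=2^{O(w\log w)}$ linear orders of a bag take the place of the $2^{\Theta(w^2)}$ possible reachability relations in the original proof. Two known results show that this factor is essentially optimal under the Exponential Time Hypothesis (ETH).

**Proposition 2.** *Unless ETH fails, Exact BNSL cannot be solved in time $2^{o(w\log w)}|N|^{O(1)}$, where $w$ is the treewidth of $S_f$, even if $\delta_f\le2$.*

*Proof.* Bonamy et al. (2018, Theorem 2 of the arXiv version) show that, under ETH, the minimum size of a feedback arc set of a digraph $G=(V,E)$ cannot be computed in time $2^{o(k\log k)}|V|^{O(1)}$. Here $k$ is the treewidth of the underlying undirected graph, and we may assume that $G$ has no loops.

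We use Chickering's (1996) reduction as presented by Ordyniak and Szeider (2013, Theorem 2), with different weights. Let $N=V\cup E$ and $M=|E|+1$. Set $f(e,\{u\})=1$ for each arc $e=(u,v)$. Set $f(v,E_v)=M$ for each $v\in V$, where $E_v$ is the set of arcs entering $v$. All other scores are zero, so $\delta_f\le2$. Attaching a bag $\{u,v,e\}$ for each arc $e=(u,v)$ to a decomposition of $G$ shows that $w\le\max(k,2)$.

An optimal dag gives every $v\in V$ the parent set $E_v$: this alone scores $M|V|$, and every dag that fails to do so scores less. Given these parent sets, the members of a set $F\subseteq E$ can all take their tails as parents exactly when $(V,F)$ is acyclic. Hence the optimum is $M|V|+|E|$ minus the minimum size of a feedback arc set. It can be determined by testing $|E|+1$ thresholds. $\square$

## 6. Conclusion

We have proved the treewidth theorem of Ordyniak and Szeider, including the construction of an optimal network, with one reduction rule and one lemma. Once networks are written as sequences, acyclicity becomes a condition on pairs of adjacent nodes, and every such pair lies in a bag. The same argument gives the exponent $w+1$ directly, and its remaining factor $2^{O(w\log w)}$ cannot be improved to $2^{o(w\log w)}$ under ETH.
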